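# Condition-Free Recovery for Data-Dependent Sparse Subspace Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse subspace clustering writes each data point as a combination of the others, and succeeds when only points from the same subspace are used. Xin, Wang, Gao and Wipf proposed a data-dependent reweighted $\ell_1$ iteration for this task, DD-SSC. They proved that on every identifiable arrangement of subspaces it succeeds for *some* configuration of points and *some* weight exponent $q\ge 1/2$.

We prove that, with a decreasing smoothing parameter, it succeeds on *typical* points for *every* $q>1/2$. The subspaces may intersect, and the points may follow any log-concave distributions. The number of samples needed does not depend on the condition number $\kappa$ of the data, and $O(\log\log\kappa)$ iterations suffice. The range of $q$ is sharp: the statement fails at $q=1/2$ for every smoothing schedule, and it fails for plain $\ell_1$ minimization. With fixed smoothing and large $q$, we also obtain a guarantee for every configuration in general position, apart from an exceptional set of optimal order.

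## 1 INTRODUCTION

Subspace clustering asks for the partition of unlabeled points according to the low-dimensional subspaces from which they were drawn. We consider the noiseless problem.

**Definition 1** *Let $\mathcal S_1,\dots,\mathcal S_m\subset\mathbb R^d$ be linear subspaces of dimensions $d_k$. The arrangement is* identifiable *if none contains another. The data are unit vectors $x_j$, each drawn from one subspace. Relative to a target $x=x_i$, the other points of its subspace are* inside *points, and the rest are* outside *points. A representation $x=\sum_{j\ne i}z_jx_j$ is* subspace optimal *if it uses only inside points.*

The standard method, $\ell_1$-SSC, minimizes $\|z\|_1$ (Elhamifar and Vidal, 2013). Its geometric guarantees weigh the separation of the subspaces against the inradius or covering radius of the inside points (Soltanolkotabi and Candès, 2012; Robinson et al., 2019), and an exact nullspace criterion is known (Kaba et al., 2021). A two-step reweighted variant has been analyzed in the semi-random model, where points are uniform on the sphere of each subspace (Wu et al., 2019). The geometric guarantees become vacuous when a cluster is thin in some direction of its own subspace. Theorem 2 shows that $\ell_1$-SSC really fails there.

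DD-SSC (Xin et al., 2017) was designed for such correlated data. Its weights come from sparse Bayesian learning (Wipf and Nagarajan, 2010), and were analyzed for clustered dictionaries by Wipf and Wu (2012). Theorem 1 of Xin et al. is the closest result to ours. It says that subspace optimality persists once reached, if the smoothing parameter $\alpha$ is small. It also says that every identifiable arrangement admits configurations, namely sufficiently clustered point clouds, on which the iteration succeeds for some $q\ge1/2$. It does not address ordinary samples, their required number, or which exponents work. Section 3 contributes the following:

- For every identifiable arrangement and every fixed $q>1/2$, DD-SSC with decreasing $\alpha$ succeeds at a random point with probability tending to one, uniformly in the conditioning of the clusters (Theorem 1 and Corollary 1).
- No such guarantee holds for $q=1/2$ or for $\ell_1$-SSC (Theorem 2).
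- With $\alpha$ fixed and $q$ large, two iterations succeed on every configuration in general position, at all but boundedly many of the points separated from the other clusters (Theorem 3). This contains the existence statement of Xin et al.

Methods of other kinds need no inradius condition. Examples are exact $\ell_0$ minimization (Yang et al., 2016), algebraic clustering (Tsakiris and Vidal, 2017), and sum-of-squares algorithms for Gaussian data (Anderson et al., 2024). Our results concern exact recovery by $\ell_1$ programs, for which we know of no earlier guarantee on dependent subspaces that is uniform in the conditioning.

## 2 DATA-DEPENDENT SPARSE SUBSPACE CLUSTERING (DD-SSC)

**The Updates:** Fix a target $x$ in a subspace $\mathcal S$. Sums over $j$ exclude the target. Starting from $w^{(0)}=\mathbf 1$, DD-SSC computes, for $t\ge1$,

$$z^{(t)}\in\arg\min_z\sum_j w_j^{(t-1)}|z_j|\quad\text{s.t.}\quad x=\sum_jz_jx_j,\tag{1}$$

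$$\Sigma_t=\alpha_tI+\sum_j\big(z_j^{(t)}\big)^2x_jx_j^\top,\qquad w_j^{(t)}=\big(x_j^\top\Sigma_t^{-1}x_j\big)^q.\tag{2}$$

With constant $\alpha_t$, these are the generalized updates (13)–(14) of Xin et al. The first iterate is the $\ell_1$-SSC solution. In (1) we take any basic minimizer, meaning one whose support points are linearly independent.

**Smoothing Schedule:** Let $|\cdot|$ be the Euclidean norm, and let $s(y)=\operatorname{dist}(y,\mathbb Rx)$. For Theorem 1 we start at the scale of the nearest neighbor and set

$$\alpha_1=\min_j s(x_j)^2,\qquad \alpha_{t+1}=\alpha_t^\beta,\tag{3}$$

with a constant $\beta>1$. Decreasing the smoothing is a familiar device in reweighted least squares, where nonconvex exponents are known to give local superlinear convergence (Chartrand and Yin, 2008; Daubechies et al., 2010).

**Sampling Model:** A law on an $r$-dimensional subspace $\mathcal S$ is *$\Lambda$-regular* if it is the law of $Ag/|Ag|$, where $A:\mathbb R^r\to\mathcal S$ is invertible and $g$ is a random unit vector with density at most $\Lambda$ relative to the uniform law. We write $\kappa$ for the condition number of $A$.

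The semi-random model is the case $\Lambda=\kappa=1$. After normalization, every centered Gaussian on $\mathcal S$ has $\Lambda=1$. Every log-concave density on $\mathcal S$, whatever its mean and covariance, has $\Lambda$ bounded in terms of $r$ alone (Supplement C).

## 3 ANALYSIS OF DD-SSC

**Why the Exponent Matters:** Suppose a cluster is thin in one direction. Then $\ell_1$-SSC represents most of $x$ by inside neighbors and uses outside points, of total coefficient mass $\tau$, for the thin component. If $\alpha\approx\tau^2$, the next outside weights are of order $\tau^{-2q}$. Provided the inside weights stay moderate, the outside mass falls to order $\tau^{2q}$, which is progress exactly when $q>1/2$.

The difficulty is this proviso. The metric (2) is fitted to $x$, and it can make $x$ look short while every unused inside point looks long. The main work, deferred with all proofs to the supplement, is to exclude this along the whole trajectory.

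**Recovery at Any Condition Number:**

**Theorem 1** *Fix $r\ge2$, $\Lambda,B\ge1$ and $q>1/2$. Put $\omega=\min(2q-1,1)$ and let $1<\beta\le1+\omega/(8rB)$. There are $C,c>0$, depending only on these parameters, with the following property.*

*Draw $x$ and $n$ inside points independently from a $\Lambda$-regular law on an $r$-dimensional subspace $\mathcal S$. With probability at least $1-Cn^{-c}$, simultaneously for every finite set of outside points $y$ satisfying*

$$s(y)\ge n^{-1/(2r)},\qquad \operatorname{dist}(y,\mathcal S)\ge n^{-B},\tag{4}$$

*the iterates of (1)–(3) are subspace optimal for all $t\ge C\log\log(16\kappa)$.*

The probability does not depend on $\kappa$, on the ambient dimension, or on the number of outside points. Those points may be chosen adversarially after the sample is seen. Condition (4) is weak enough to permit intersecting subspaces.

**Corollary 1** *Take any identifiable arrangement with $2\le d_k\le r$. Draw all points independently, those in $\mathcal S_k$ from a $\Lambda$-regular law with matrix $A_k$ of condition number at most $\kappa$. Suppose each cluster has more than $n$ points, and there are at most $n^{B-1}$ points in total. With $P_k^\perp$ the projection onto $\mathcal S_k^\perp$, put*

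$$\theta=\min_{k\ne l}\|P_k^\perp A_l\|/\|A_l\|>0.$$

*Then each point satisfies the conclusion of Theorem 1 with probability at least $1-C(m/\theta)n^{-c}$.*

*At any such iteration, let $V_i$ be the span of the support of the solution for $x_i$. With probability at least $1-C(m^2/\theta)n^{-c}$, for every point, the lowest-dimensional $V_i$ containing it is its true subspace. Thus all points are clustered exactly.*

**Sharpness and Improvement over $\ell_1$-SSC:** Neither $\ell_1$-SSC nor the exponent $q=1/2$ has a sample size that works for all covariances.

**Theorem 2**

1. *Suppose $\dim\mathcal S\ge3$ and a fixed set of outside points spans a space containing a unit vector $e\in\mathcal S$. Draw the cluster in $\mathcal S$ from the centered Gaussian with variance $\sigma^2$ along $e$ and identity covariance on $\mathcal S\cap e^\perp$, and normalize. For every cluster size, the probability that $\ell_1$-SSC fails at every point of the cluster tends to one as $\sigma\to0$.*
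2. *Take $\mathcal S=\operatorname{span}(e_1,e_2,e_3)\subset\mathbb R^4$, $e=e_3$, and outside points $(e_3\pm e_4)/\sqrt2$. Let $q=1/2$. There is an absolute $p_0>0$ such that, for every $n\ge22$ and all sufficiently small $\sigma$, with probability at least $p_0$ no iterate for $x$ is subspace optimal, whatever the positive sequence $(\alpha_t)$.*

The second example satisfies (4). Within the family $q\ge1/2$ considered by Xin et al., condition-free recovery therefore holds if and only if $q>1/2$.

**Fixed Smoothing and Arbitrary Configurations:** If $q$ may depend on the data, neither randomness nor a schedule is needed. For a set of inside points, let $\rho$ be the inradius within $\mathcal S$ of their symmetric convex hull.

**Theorem 3** *Let $d_k\le r$, and suppose any $d_k$ points of the $k$-th cluster are linearly independent. Keep $\alpha_t=\alpha$ fixed.*

1. *Let $0<\theta<1$ and $0<\alpha\le\theta^2/(100r)$. Define $\rho$ from the inside points with $s(y)\le\sqrt\alpha$. All but $C_r\alpha^{-(r-1)/2}$ targets per cluster satisfy*
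$$\|z^{(1)}\|_1\le1+\alpha\quad\text{and}\quad\rho>0.\tag{5}$$
*If (5) holds and all outside points have $s(y)\ge\theta$, then $z^{(2)}$ is subspace optimal whenever $(\theta^2/(25r\alpha))^q>1/\rho$.*
2. *The resulting count $O_r(\theta^{-(r-1)})$ is optimal. For $\theta<1/\sqrt2$ there is a configuration in which at least $c_r\theta^{-(r-1)}$ targets with this separation fail at every iteration, for all $\alpha$ and $q$.*
3. *Suppose all principal cosines between distinct subspaces are at most $1/(7r^2)$, and take $\alpha=r^2$. Define $\rho$ from the inside points with $\langle x,y\rangle^2\ge1/(2r)$. For all but $2r^2+r$ targets per cluster, $\rho>0$ and $z^{(2)}$ is subspace optimal whenever $q\ge15r^4\log(3/\rho)$.*

Here the inradius only sets the exponent, and it does so logarithmically.

To recover the existence statement of Xin et al., choose a basis of each $\mathcal S_k$ avoiding the other subspaces. Around each basis vector place $d_k+1$ points in a fixed generic pattern, scaled by a small multiple of $\alpha$. Then (5) holds at every point, with $\rho$ at least a constant times $\alpha$. Part 1 applies with $q=2$ for all small $\alpha$.

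## 4 CONCLUSION

Data-dependent reweighting removes the condition number from the sample complexity of sparse subspace clustering, and $q=1/2$ is the threshold for this effect. The results assume noiseless data and exact arithmetic. The constants in Theorem 1 deteriorate rapidly as $r$ grows or $q$ approaches $1/2$, so it is a statement about fixed subspace dimension. We have not shown that its schedule can be replaced by a constant $\alpha$.

---

# SUPPLEMENTARY FILE

## A ELEMENTARY FACTS

Call $u_j=z_j^{(t)}x_j$ the *pieces* of an iterate, and put $\|y\|_t=(y^\top\Sigma_t^{-1}y)^{1/2}$. Since the iterate is basic, at most $\dim\mathcal S$ inside pieces are nonzero. The least-norm formula gives

$$\|y\|_t^2=\min\Big\{|a|^2+\sum_jc_j^2:\ y=\sqrt{\alpha_t}\,a+\sum_jc_ju_j\Big\}.\tag{6}$$

Hence $\|u_j\|_t\le1$ and $\|y\|_t\le|y|/\sqrt{\alpha_t}$. By Cauchy–Schwarz, for any subspace $V$,

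$$\|y\|_t^2\ge\frac{\operatorname{dist}(y,V)^2}{\alpha_t+\sum_j\operatorname{dist}(u_j,V)^2}.\tag{7}$$

Every feasible $z$ has $1=\sum_jz_j\langle x_j,x\rangle\le\sum_j|z_j|(1-s(x_j)^2/2)$, so

$$\sum_j|z_j|s(x_j)^2\le2(\|z\|_1-1).\tag{8}$$

**Exchange principle.** *Suppose every unit vector of $\mathcal S$ is a combination, of $\ell_1$ norm at most $K$, of inside points with weights at most $w$. If all outside weights exceed $Kw$, every minimizer of (1) is subspace optimal.*

Indeed, outside pieces of mass $\tau>0$ sum to a vector of $\mathcal S$ of length at most $\tau$. Replacing them by inside points adds at most $Kw\tau$ to the cost and saves more.

## B PROOF OF THEOREM 1

We may assume $n$ is large. A *sample* is one of the $n$ inside points.

Put $M=n^{c_0}$. We write $a\lesssim b$ for $a\le M^Cb$, where the exponent $C$ is independent of $c_0$, $n$, $A$, $d$ and the outside points. In Step 3 it may depend on $t$, but that step is used only for $t\le t_0$, with $t_0$ depending only on $r,B,q,\beta$. Thus finitely many exponents occur. We choose $c_0>0$ last, so small that these powers of $M$ are below the fixed positive powers of $n$ with which they are compared.

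### Step 1: Local coordinates

By the singular value decomposition and scaling, take $A=\operatorname{diag}(\sigma_a)$ in an orthonormal basis $e_1,\dots,e_r$ of $\mathcal S$, with $1=\sigma_1\ge\dots\ge\sigma_r=1/\kappa$. Signs of points are irrelevant, so take $g_1>0$. A point is then a positive multiple of

$$\tilde y=e_1+\sum_{a\ge2}\sigma_a\xi_ae_a,\qquad \xi_a=g_a/g_1.$$

For reals $\lambda_a$ and a unit vector $v$,

$$\Pr\big(|g_a-\lambda_ag_1|\le\delta_a\ \forall a\ge2\big)\le C\prod_{a\ge2}\min(1,\delta_a),\qquad \Pr(|\langle g,v\rangle|\le\delta)\le C\delta.\tag{9}$$

Both bounds follow by estimating the volume of the cone $\{\lambda g:0\le\lambda\le1\}$ over the event, whose points satisfy the same inequalities. In particular, $\xi$ has bounded density.

Choose $\varepsilon$ so that the numbers $h_a=\min(M^{-r},\varepsilon/\sigma_a)$, $a\ge2$, have product $1/n$. The smallest is $h_2\le n^{-1/(r-1)}<M^{-r}$, so $\varepsilon\le n^{-1/(r-1)}$. Tile $\xi$-space by cells with sides $h_a$. Each cell has probability at most $C/n$.

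Let $\xi^\circ$ be the lower corner of the cell containing $\xi(x)$, and define a basis of $\mathcal S$ by

$$f_1=e_1+\sum_{a\ge2}\sigma_a\xi_a^\circ e_a,\qquad f_a=\sigma_ah_ae_a\quad(a\ge2).$$

Let $\|\cdot\|_*$ be the $\ell_1$ norm of the coordinates in this basis. Then $\tilde x=f_1+\sum_{a\ge2}\zeta_af_a$ with $\zeta\in[0,1)^{r-1}$. Since $|\tilde x|\ge1$, we have $\|x\|_*\le r$. Also $s(f_a)\le r\varepsilon$ for every $a$.

**Lemma 1** *With probability at least $1-C/M$, the following hold.*

(i) *$|\xi^\circ|_\infty\le M+1$. Consequently $|f_a|\le CM$, and any $v=\sum_av_af_a$ has $|v_af_a|\le CM|v|$.*

(ii) *$x$ has a representation $z^\circ$ with $\|z^\circ\|_1-1\lesssim\varepsilon^2$ and $\|z^\circ\|_1\le2$, using only samples with $\|y\|_*\lesssim1$.*

(iii) *Every sample has $s(y)\gtrsim\varepsilon$, $\|y\|_*\lesssim s(y)/\varepsilon$ and $\|y\|_*\le n^4$.*

(iv) *Let $L\ge M$. Let $\ell$ be a nonzero linear form on $\mathcal S$ whose kernel is spanned by some of the $f_a$ and some samples with $\|y\|_*\le L$. Then $|\ell(x)|\ge L^{-r^2-3}\max_a|\ell(f_a)|$.*

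(v) *Every unit vector of $\mathcal S$ is a combination of samples with $\ell_1$ norm at most $rM\kappa$.*

*Proof.* (i) By (9), $\xi(x)$ lies in $[-M,M]^{r-1}$ with probability at least $1-C/M$. At most $CM^{r-1}n$ cells meet this cube. So with probability at least $1-C/M$, the cell of $x$ meets the cube and has probability at least $M^{-r}/n$. We assume this from now on. The consequences follow from $v_1=\langle v,e_1\rangle$ and the orthogonality of $f_2,\dots,f_r$.

(ii) Fix a direction in $\{\pm1\}^{r-1}$. Partition the cells into diagonal runs of $J=\lceil M^r\rceil$ consecutive cells in that direction. Since $Jh_a\le2$ and each run has volume $J/n$, at most $Cn/M$ runs meet the cube.

In one run, let $p_k\le C/n$ be the cell probabilities, and put $T_k=\sum_{l>k}p_l$. The probability that $x$ lies in this run with no sample in a later cell is at most

$$\sum_kp_ke^{-nT_k}\le e^C\sum_kp_ke^{-nT_{k-1}}\le e^C\int_0^\infty e^{-nu}\,du=e^C/n.$$

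Sum over runs and directions. With probability at least $1-C/M$, each open orthant at $\xi(x)$ contains a sample within $J$ cells. These samples have $\|y\|_*\lesssim1$ and $|y-x|\lesssim\varepsilon$. The point $\xi(x)$ lies in the convex hull of their $\xi$-coordinates, so $x$ is a nonnegative combination $z^\circ$ of them. Taking the inner product with $x$, and using $\langle y,x\rangle=1-|y-x|^2/2$, gives the bounds on $\|z^\circ\|_1$.

(iii) For a sample $y=Ag/|Ag|$ and $a\ge2$, put

$$\Delta_a=y_a-\sigma_a\xi_a(x)y_1=\sigma_a\big(g_a-\xi_a(x)g_1\big)/|Ag|.$$

This linear form in $y$ vanishes at $x$, so $|\Delta_a|\lesssim s(y)$.

We have $\varepsilon/\sigma_2=h_2$ and $\min(1,\varepsilon/\sigma_a)\le M^rh_a$. By (9), the probability that $\sigma_a|g_a-\xi_a(x)g_1|\le M^{-r^2}\varepsilon$ for all $a$ is therefore at most $CM^{-r^2+r(r-2)}/n\le C/(Mn)$. A union bound gives, for all samples,

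$$s(y)\gtrsim\varepsilon/|Ag|\ge\varepsilon.$$

The $f$-coordinates of $y$ are $y_1$ and $\Delta_a/(\sigma_ah_a)+y_1\zeta_a$. If $\sigma_ah_a=\varepsilon$, then $|\Delta_a|/(\sigma_ah_a)\lesssim s(y)/\varepsilon$. Otherwise $h_a=M^{-r}$, and $|\Delta_a|/(\sigma_ah_a)\lesssim1/|Ag|\lesssim s(y)/\varepsilon$.

In both cases this quantity is also $\lesssim n/g_1$, because $h_a\ge1/n$. By (9), all samples have $g_1\ge n^{-2}$ with probability at least $1-C/n$. This gives $\|y\|_*\le n^4$.

(iv) Condition on the cell of $x$. If $\|y\|_*\le L$, then $|g_a-\xi_a^\circ g_1|\le Lh_a$ for all $a\ge2$. By (9), the expected number of such samples is at most $CL^{r-1}$. With probability at least $1-C/L$ there are at most $L^r$ of them, and hence at most $CL^{r(r-1)}$ kernels to consider.

Condition also on the samples. These kernels are now fixed, and $\zeta$ has density at most $CM^r$ on the unit cube. Normalize $\max_a|\ell(f_a)|=1$. If some $a\ge2$ has $|\ell(f_a)|\ge1/(2r)$, then $\Pr(|\ell(\tilde x)|\le\delta)\le CM^r\delta$. Otherwise $|\ell(\tilde x)|>1/2$ always.

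Taking $\delta=L^{-r^2-1}$ makes the total failure probability at most $C/L$. Sum over $L=2^kM$, $k\ge0$. Rounding a general $L$ up, and using $|\tilde x|\le CM$, proves (iv).

(v) By (9), with probability at least $1-C/M$, each of the first $r$ latent vectors $g$ is at distance at least $1/M$ from the span of the other $r-1$. For a unit $v\in\mathcal S$, the coefficients of $A^{-1}v$ in this basis are at most $M\kappa$ in absolute value. Apply $A$ and use $|Ag|\le1$. ∎

The rest of the proof is deterministic on this event.

### Step 2: An accurate representation keeps inside weights small

**Lemma 2** *Put $D=r^2+5$ and let $L\ge M$. Suppose*

$$x=u_1+\dots+u_k+b+v,$$

*where $u_1,\dots,u_k$ are inside pieces of $z^{(t)}$ belonging to samples with $\|\cdot\|_*\le L$. Suppose $b,v\in\mathcal S$ satisfy $\|b\|_*\le L^{-D}$ and $|v|\le\sqrt{\alpha_t}$. Then $\|y\|_t\le L^D\|y\|_*$ for all $y\in\mathcal S$.*

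*Proof.* Expand $b$ and $v$ in the basis $f$. This writes $x$ as a sum of at most $3r$ vectors of the forms $u_j$, $b_af_a$ and $v_af_a$. They span $\mathcal S$. Otherwise their span could be extended by some of the $f_a$ to a hyperplane containing $x$, contrary to (iv).

Among them choose a basis $p_1,\dots,p_r$ of maximal volume, with dual forms $\ell_i$. By Cramer's rule, $|\ell_i|\le1$ on each summand, so $|\ell_i(x)|\le3r$. Part (iv) applies to $\ell_i$ and gives

$$|\ell_i(y)|\le3rL^{D-2}\|y\|_*\qquad(y\in\mathcal S).$$

Since $\ell_i(p_i)=1$ and $\|b\|_*\le L^{-D}$, no $p_i$ is of the form $b_af_a$. Thus $\|p_i\|_t\le CM$, by (6) and (i). The expansion $y=\sum_i\ell_i(y)p_i$ finishes the proof. ∎

### Step 3: A bounded number of initial iterations

By (ii), (iii) and (4), we have $\varepsilon\lesssim\sqrt{\alpha_1}\lesssim\varepsilon$. In particular $\alpha_1\le n^{-1/r}$. Put $\alpha_0=\alpha_1$, and define reference norms on $\mathbb R^d$ by

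$$N_t(y)=\min_{b\in\mathcal S}\big(\|b\|_*+|y-b|/\sqrt{\alpha_t}\big).$$

The bounds on the $f_a$ give $|y|\lesssim N_t(y)$ and $s(y)\lesssim\varepsilon N_t(y)$. With (iii), this yields

$$N_t(y)\le\|y\|_*\lesssim N_t(y)\qquad\text{for samples }y.\tag{10}$$

For outside points, (4) gives both $N_t(y)\gtrsim n^{1/(2r)}$ and $N_t(y)\ge n^{-B}/\sqrt{\alpha_t}$. Use the first when $\alpha_t\ge n^{-4B}$ and the second otherwise. In either case $N_t(y)\gtrsim\alpha_t^{-1/(8rB)}$, so

$$N_t(y)^{-\omega}\lesssim\alpha_t^{\beta-1}\qquad\text{for outside points }y.\tag{11}$$

We prove by induction that

$$\sum_j|z_j^{(t)}|\,N_{t-1}(x_j)^{1+\omega}\lesssim1.\tag{12}$$

For $t=1$, taking $b=\langle y,x\rangle x$ shows $N_0(y)\lesssim1+s(y)/\varepsilon$ for unit $y$. Now (ii) and (8) give (12) with exponent $2$. This suffices, because $N_0(x_j)\gtrsim1$ and $\omega\le1$.

Assume (12) at time $t$.

*Outside pieces.* Put $\gamma=\alpha_{t-1}^{(\beta-1)/2}\le n^{-(\beta-1)/(2r)}$. By (11) and (12), the sum of $N_{t-1}(u_j)$ over outside pieces is $\lesssim\gamma^2$, and hence at most $\gamma$. We can therefore split them as $u_j=b_j+v_j$, with $b_j\in\mathcal S$ and

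$$\sum_j\|b_j\|_*\le\gamma,\qquad\sum_j|v_j|\le\gamma\sqrt{\alpha_{t-1}}\le\sqrt{\alpha_t}.\tag{13}$$

*Inside pieces.* By (10) and (12), for some exponent $C_1\ge0$,

$$\|u_j\|_*\le M^{C_1}\|x_j\|_*^{-\omega}\lesssim1.\tag{14}$$

*Lower bound on the weights.* By (13) and (14), $\sum_jN_t(u_j)\lesssim1$. Applying $N_t$ to the optimal decomposition in (6) gives

$$N_t(y)\lesssim\|y\|_t\qquad(y\in\mathbb R^d).\tag{15}$$

*Upper bound on the weights.* Put $L_0=M^{C_1+1}$ and $L_{k+1}=L_k^{(D+1)/\omega}$. At most $r$ samples are in the support. So one of the intervals $(L_k,L_{k+1}]$, $0\le k\le r$, contains none of their norms $\|x_j\|_*$. Let $L=L_k$, and note $L\lesssim1$.

By (14), the inside pieces with $\|x_j\|_*>L$ have total $*$-norm at most $rM^{C_1}L^{-D-1}\le L^{-D}/2$. Also $\gamma\le L^{-D}/2$. Let $b$ be the sum of these pieces and all the $b_j$, and let $v=\sum_jv_j$. Then $v\in\mathcal S$, since all other terms in the representation of $x$ lie in $\mathcal S$. Lemma 2 gives $\|y\|_t\lesssim\|y\|_*$ on $\mathcal S$.

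*The next iterate.* The representation $z^\circ$ now has weighted cost $\lesssim1$. Optimality of $z^{(t+1)}$ and (15) give

$$\sum_j|z_j^{(t+1)}|\,N_t(x_j)^{2q}\lesssim1.\tag{16}$$

Since $2q\ge1+\omega$ and $N_t(x_j)\gtrsim1$, this implies (12) at time $t+1$.

### Step 4: All later iterations

Put $K=8D+2B+9$. Since $\beta<2q$, we can fix $t_0$ with

$$\beta^{t_0-1}(q-\beta/2)/r\ge Kq+1.$$

As $\alpha_t\le n^{-\beta^{t-1}/r}$, this ensures

$$2(n^K\alpha_t)^q\le\sqrt{\alpha_{t+1}}\qquad(t\ge t_0).\tag{17}$$

Let $\tau_t$ be the outside $\ell_1$ mass of $z^{(t)}$. We claim that $\tau_t\le\sqrt{\alpha_t}$ for all $t>t_0$. By (16) and (4), $\tau_{t_0+1}\lesssim(n^{2B}\alpha_{t_0})^q$. So (17) gives the claim at $t_0+1$.

Suppose the claim holds at time $t$. Apply Lemma 2 with $L=n^4$, $b=0$, and $v$ the sum of the outside pieces. Every sample then has $\|y\|_t\le n^{4D+4}$. By (7) with $V=\mathcal S$, every outside point has $\|y\|_t^2\ge n^{-2B}/(2\alpha_t)$. Hence

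$$\frac{\text{largest inside weight}}{\text{smallest outside weight}}\le(n^K\alpha_t)^q\le\tfrac12\sqrt{\alpha_{t+1}}.\tag{18}$$

Comparing $z^{(t+1)}$ with $z^\circ$, whose $\ell_1$ norm is at most $2$, proves the claim at time $t+1$.

Thus (18) holds for every $t>t_0$, and its right side is at most $n^{-\beta^t/(2r)}$. Once $\beta^t>2r(1+\log\kappa)$, this is below $1/(rM\kappa)$. By (v) and the exchange principle, $z^{(t+1)}$ is then subspace optimal. The failure probability is at most $C/M=Cn^{-c_0}$. ∎

## C LOG-CONCAVE LAWS AND COROLLARY 1

**Regularity.** Every log-concave density on $\mathbb R^r$ with mean zero and identity covariance is at most $Ce^{-a\|w\|_1}$, where $C,a>0$ depend only on $r$ (Kim and Samworth, 2015, Theorem 5(a)).

Any log-concave vector with a density on $\mathcal S$ is an invertible linear image of

$$G=\big((\lambda+W_1)/(1+\lambda),\,W_2,\dots,W_r\big),$$

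where $W$ has such a density and $\lambda\ge0$. The density of $G/|G|$ at $u=(u_1,u')$ is at most

$$C\int_0^\infty R^{r-1}(1+\lambda)e^{-a|w|}e^{-aR|u'|}\,dR,\qquad w=(1+\lambda)Ru_1-\lambda.$$

If $|u_1|\ge1/2$, substitute $w$ and use $R\le2(1+|w|)$ to bound the integral.

Otherwise $|u'|\ge1/2$. Where $R|u_1|\le1/4$, the factor $(1+\lambda)e^{-a|w|}$ is bounded, so this part of the integral is bounded. On the remainder, $R^{r-1}e^{-aR/2}\le C/R\le4C|u_1|$, while $\int(1+\lambda)e^{-a|w|}dR\le2/(a|u_1|)$. The density is thus bounded in terms of $r$ alone.

**Proof of Corollary 1.** Let $y$ be drawn from cluster $l$, and let $v$ be a top right singular vector of $P_k^\perp A_l$. Then $\operatorname{dist}(y,\mathcal S_k)\ge\theta|\langle g,v\rangle|$. By (9), this distance is at most $\delta$ with probability at most $C\delta/\theta$.

For $y\in\mathcal S_l$ we also have $s(y)\ge\operatorname{dist}(x,\mathcal S_l)$. Hence (4), with the actual number of inside points in place of $n$, fails with probability at most $C(mn^{-1/(2r)}+n^{-1})/\theta$. Theorem 1 gives the first claim.

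Almost surely, whenever a data point lies in the span of some other points, that span contains its whole subspace. If $x_j\in V_i$, then $V_i$ is spanned by points other than $x_j$: when $x_j$ is in the support, exchange it for $x_i$. So every $V_i$ containing $x_j$ contains its true subspace.

It remains to have $V_i=\mathcal S_k$ for some $i$ in each cluster $k$. This holds if the first point of each cluster succeeds, and a union bound finishes the proof. ∎

## D PROOF OF THEOREM 2

**Part 1.** Put $r=\dim\mathcal S$ and $H=\mathcal S\cap e^\perp$. Couple the unnormalized points as $h_j+\sigma g_je$, with $h_j\in H$ and $g_j\in\mathbb R$ standard Gaussian.

Suppose some target has a subspace optimal minimizer along a sequence $\sigma\to0$. By general position, its support has $r$ points. Linear programming duality gives $\nu$ with $|\langle\nu,x_j\rangle|\le1$ on the dictionary and equality on the support. The outside constraints bound $\langle\nu,e\rangle$. The inside constraints then bound the projection of $\nu$ on $H$.

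Passing to a subsequence gives $\nu'\in H$ with $|\langle\nu',h_j/|h_j|\rangle|=1$ for $r$ indices. Of these equations, $r-1$ determine $\nu'$ up to finitely many choices. The remaining equation has probability zero, since $\dim H\ge2$. So almost surely all targets fail for all small $\sigma$.

**Part 2.** Up to scaling, each point of $\mathcal S$ is $(\cos\varphi,\sin\varphi,\sigma\xi)$. Here $\varphi$ is uniform modulo $\pi$, and $\xi$ is independent of it, with full support and $\mathbb E|\xi|=1$. Rotate so that $x$ has $\varphi=0$, and call its last parameter $\xi_0$. Consider the event that:

- $\xi_0\ge16$;
- two samples, labeled 1 and 2, have $-\cot\varphi_1,\ \cot\varphi_2\in[n,1.1n]$ and $|\xi_1|,|\xi_2|\le1$;
- every other sample has $R:=n|\sin\varphi|\ge\max(10,|\xi|)$.

A given ordered pair satisfies the second condition with probability at least $c/n^2$. Each other sample violates the third with probability at most $11/n$. The events for distinct pairs are disjoint. So the event has probability at least an absolute constant $2p_0>0$.

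On this event, up to a common factor tending to one as $\sigma\to0$, we have $x=u_1+u_2+u_++u_-$, where

$$u_i=c_i(\cos\varphi_i,\sin\varphi_i,\sigma\xi_i,0),\qquad u_\pm=\tfrac{\sigma T}{2}(e_3\pm e_4).$$

Here $c_1,c_2\in(0,1]$ are determined by the first two coordinates, and $T=\xi_0-c_1\xi_1-c_2\xi_2\ge14$.

Any other sample is a multiple of $y=a_1u_1+a_2u_2+a_3(u_++u_-)$, with

$$a_1=\cos\varphi-\sin\varphi\cot\varphi_2,\qquad a_2=\cos\varphi-\sin\varphi\cot\varphi_1,\qquad a_3=\frac{\xi-a_1c_1\xi_1-a_2c_2\xi_2}{T}.$$

These coefficients do not depend on $\sigma$. They satisfy $|a_1+a_2|\le0.3R$, $|a_1-a_2|\ge2R$ and $|a_1|,|a_2|\le1.2R$. Hence $|a_3|\le3.4R/14$, and

$$a_1a_2<0,\qquad\sqrt{a_1^2+a_2^2}-|a_1+a_2|>R>4|a_3|.\tag{19}$$

Let $\|\cdot\|$ be the norm (6) generated by these four pieces and $\alpha$. Include the Euclidean norm as the case $\alpha=\infty$. For $q=1/2$, the cost in (1) is the sum of the norms of the pieces.

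Define a linear form by $\nu(u)=\|u\|$ on the four pieces, which form a basis. By duality, they are the unique minimizer if $|\nu(y)|<\|y\|$ for every other sample. For this it suffices that

$$\|a_1u_1+a_2u_2\|-\big|a_1\|u_1\|+a_2\|u_2\|\big|>2|a_3|\big(\|u_+\|+\|u_-\|\big).\tag{20}$$

We claim that (20) holds for all $\alpha\in(0,\infty]$ once $\sigma$ is small. If not, take counterexamples with $\sigma\to0$ and $\alpha\to\bar\alpha\in[0,\infty]$. Along them $u_\pm\to0$, while $u_1,u_2$ have independent limits.

- If $\bar\alpha>0$, the norms converge after rescaling to an inner-product norm. The right side of (20) tends to zero. The left side has a positive limit, by $a_1a_2<0$ and the strict triangle inequality.
- If $\bar\alpha=0$, write $\Sigma=UU^\top+E$ with $U=[u_1,u_2]$ and $E\to0$. Then $U^\top\Sigma^{-1}U=I-(I+U^\top E^{-1}U)^{-1}\to I$. Since $\|u_\pm\|\le1$, (19) gives (20) eventually.

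Both cases are contradictions. Hence these four pieces form the first iterate and every later one. This holds for all small $\sigma$ at each outcome in the event, so it holds with probability at least $p_0$ for all sufficiently small $\sigma$. ∎

## E PROOF OF THEOREM 3

**Part 1.** Every finite set in $\mathbb R^r$ has a subset of size $O_r(\delta^{-(r-1)/2})$ whose width in every direction is at least $1-\delta$ times that of the set (Agarwal et al., 2004). Apply this to a symmetrized cluster with $\delta=\alpha/2$. Every point not selected then has a representation of $\ell_1$ norm at most $1+\alpha$.

Next partition the sphere of $\mathcal S$ into $O_r(\alpha^{-(r-1)/2})$ sets of diameter at most $\sqrt\alpha$. By general position, a point has $\rho>0$ if its set contains more than $r$ points of the cluster. This proves the count for (5).

Assume (5). By (8), the first iterate has $\sum_j|z_j|s(x_j)^2\le2\alpha$, and so $\sum_js(u_j)^2\le4\alpha$. By (7) with $V=\mathbb Rx$, outside points have $\|y\|_1^2\ge\theta^2/(5\alpha)$. (On vectors of $\mathbb R^d$, $\|\cdot\|_1$ here means the norm (6) at $t=1$.)

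Write the sum of the outside pieces as $\lambda x+v$ with $v\perp x$. Then $|\lambda|\le2\alpha/\theta^2\le0.02$ and $|v|\le2\alpha/\theta\le0.2\sqrt\alpha$. By (6), the sum of the inside pieces has norm at most $\sqrt r$, so $\|x\|_1\le(\sqrt r+0.2)/0.98$. Inside points with $s(y)\le\sqrt\alpha$ therefore have $\|y\|_1^2\le(\|x\|_1+1)^2\le5r$. Apply the exchange principle with $K=1/\rho$.

**Part 2.** Let $\sin\psi=\theta$. Choose at least $c_r\theta^{-(r-1)}$ unit vectors $u\in\mathbb R^r$ in general position, whose lines make pairwise angles greater than $\psi$. The three clusters in $\mathbb R^{2r}$ consist of the points $(u,0)$ and $y_\pm(u)=(u\cos\psi,\pm u\sin\psi)$.

For $x=(u,0)$, every dictionary point other than $y_\pm(u)$ has $|\langle x,y\rangle|<\cos\psi$. Hence $x=(y_++y_-)/(2\cos\psi)$ is the unique minimizer whenever $y_\pm$ both have the smallest weight. This is true initially.

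For these pieces, $\Sigma$ has eigenvalue $\alpha+\frac12$ on $x$, eigenvalue $\alpha+\frac12\tan^2\psi$ on $(0,u)$, and eigenvalue $\alpha$ elsewhere. So

$$y^\top\Sigma^{-1}y\ge\frac{\langle x,y\rangle^2}{\alpha+\frac12}+\frac{1-\langle x,y\rangle^2}{\alpha+\frac12\tan^2\psi},$$

with equality at $y_\pm$. Since $\psi<\pi/4$, the right side decreases in $\langle x,y\rangle^2$. Thus $y_\pm$ again have the smallest weight, and the iterate never changes.

**Part 3.** Discard a maximal-volume basis of the cluster. By Cramer's rule, every other target has $\sum_j|z_j^{(1)}|\le r$.

Suppose $N$ points of the cluster each have fewer than $r$ neighbors, meaning inside points with squared inner product at least $1/(2r)$. Their Gram matrix has trace $N$ and rank at most $r$. Its squared Frobenius norm thus lies between $N^2/r$ and $Nr+N^2/(2r)$, so $N\le2r^2$. Discard these points too. The remaining targets have $\rho>0$.

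Put $\mu=1/(7r^2)$ and $G=\Sigma_1-\alpha I$, so that $\|G\|\le r^2=\alpha$. For unit $y$,

$$\frac{y^\top Gy}{2r^2}\le1-\alpha\,y^\top\Sigma_1^{-1}y\le\frac{y^\top Gy}{r^2}.\tag{21}$$

For a neighbor $y$, splitting $x$ into inside and outside pieces gives $(2r)^{-1/2}\le\sqrt r\,(y^\top Gy)^{1/2}+\mu r$. Hence $y^\top Gy\ge1/(4r^2)$.

Call another cluster *light* if its $\ell_1$ mass in $z^{(1)}$ is at most $1/(6r)$, and *heavy* otherwise. A point of a light cluster has $y^\top Gy\le1/(36r^2)+\mu^2r^2\le1/(20r^2)$. By (21), its weight exceeds every neighbor's weight by a factor of at least

$$\big(1+1/(14r^4)\big)^q>3/\rho.$$

There are fewer than $6r^2$ heavy clusters. Vectors $v_l$ taken one from each heavy subspace and one from $\mathcal S$ therefore satisfy

$$\Big|\sum_lv_l\Big|^2\ge(1-6r^2\mu)\sum_l|v_l|^2=\tfrac17\sum_l|v_l|^2.$$

Let $v\in\mathcal S$ be the sum of the outside pieces of $z^{(2)}$, and let $\tau$ be its mass on light clusters. The light pieces sum to $v$ minus the heavy pieces, so $|v|\le\sqrt7\,\tau\le3\tau$.

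Delete all outside pieces and represent $v$ by neighbors. If $\tau>0$, the weight ratio shows that the cost strictly decreases. If $\tau=0$, then $v=0$, and deleting any heavy pieces also decreases it. So $z^{(2)}$ has no outside pieces. ∎
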